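# A Short Proof of the Transition Theorem for Automata Injected into Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frasconi, Gori and Soda compile a time-warping automaton into a recurrent network with linear constraints on its weights. Their main theorem asserts that every feasible weight vector performs each transition in finite time. We show that the printed statement is false, and we prove a corrected statement for the same network and its whole feasible region. One tangent-line inequality replaces the equilibrium and transient analyses of the original argument, and it also bounds the transition time. With additional linear constraints, the same proof gives the printed statement for every automaton. Three examples show that none of the corrections can simply be omitted.

## I Introduction

Rules placed in a neural network are most useful when training cannot erase them. Frasconi, Gori and Soda [4] pursue this aim by translating an automaton into a polyhedron of weights. Learning may move within the polyhedron and change the speed of the transitions, but it should not change their outcome. A correctness proof must therefore cover all feasible weights, including those that switch a neuron very slowly.

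Their main result, Theorem 5 of [4], can be put as follows.

> **(S)** For every feasible weight vector there is a finite ΔT with this property: if the state neurons encode $q$, and the input encodes $\sigma$ for ΔT steps, then the state neurons encode the successor of $q$ under $\sigma$ at the end of those steps.

Statement (S) is false, even if ΔT may depend on the trajectory, as it does in the proof in [4]. We make three corrections.

1. The self-loop weights must be large enough. The proof in [4] also takes them large, although its statement does not. Our explicit condition holds automatically when there are at least five states.
2. The initial outputs must lie beyond a latching level, which is somewhat higher than the quantization threshold.
3. If $\sigma$ also moves the automaton out of the new state, two transitions may overlap. The new state then appears in the signs of the outputs, but one output may miss the threshold.

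Theorem 1 proves the corrected statement without restricting the trainable weights. Theorem 2 removes the second and third corrections by adding linear constraints.

The simplification comes from the fact that the switching threshold of [4] is the intercept of a tangent to the inverse sigmoid. By concavity, a driven neuron advances by a fixed amount at each step until its sign changes. One more step latches it. A transition consists of two applications of this fact.

Section II discusses earlier work. Sections III and IV describe the automata and the network. Section V states the results, section VI gives the counterexamples, and section VII concludes. The proofs are in the Appendix and use no outside result.

## II Related work

The simulation of automata by threshold networks is classical [8]. Stable sigmoidal versions were given by Omlin and Giles [9], Šíma [10], and Carrasco *et al.* [2]. These constructions choose weights that keep the units near saturation. They do not cover the region studied here, in which a neuron may need many steps to switch.

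Knorozova and Ronca [7] treat a tanh neuron as a flip-flop, using monotonicity and invariant intervals. Part (a) of our Lemma 1 is the same argument, but their set and reset inputs act in one step. Ashwin and Postlethwaite [1] realize directed graphs in continuous-time networks. They too exclude two-cycles and classify neurons by their role in a transition.

The closest work is [4] itself. We take from it the architecture, the gate estimates, the tangency constants, and the order of events, in which the new neuron rises before the old one falls. Its proof rests on a latching and switching theorem whose main parts are imported from [3] and [5]. It also uses excitation functions, a two-step transient estimate, and an argument about delays along feedback paths. None of these is needed here.

A related journal article is [6]. We have not compared its full text, and our numbering and counterexamples refer to [4]. Theorem 6 of [4], on arbitrary inputs, is a separate claim that we do not treat.

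## III Finite state automata

The states are $q_1,\dots,q_n$, with $n\ge2$. On reading $\sigma$ in state $q_j$, a time-warping automaton either waits or moves to $q_{\Phi(j,\sigma)}$.

Algorithm 1 of [4] prepares the automaton in two ways. First, it unrolls each two-cycle of a map $\Phi(\cdot,\sigma)$ into a four-cycle by copying states. As in [4], $n$ includes the copies, and a copy stands for its original.

Second, it adds a temporary state for each unordered pair $\{q_j,q_p\}$ of distinct states joined by a transition. Under each symbol $\sigma$, this state exits to exactly one member of the pair. The exit is the target of the transition if $\sigma$ joins the pair, and is chosen freely otherwise.

Let $D_j(\sigma)$ be the set of indices $p\ne j$ for which this temporary state exists and exits to $q_p$. We need only the following consequences:

$$
j\notin D_j(\sigma);\qquad
\Phi(k,\sigma)=i\ne k\ \Longrightarrow\ i\in D_k(\sigma),\quad k\notin D_i(\sigma),\quad \Phi(i,\sigma)\ne k. \tag{1}
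$$

## IV Neural network model

This section restates the network produced by Algorithm 2 of [4]. The activation function and its inverse are

$$f(a)=\tanh(a/2),\qquad g(x)=\ln\frac{1+x}{1-x}.$$

Inputs and outputs lie in $[-1,1]$. Fix thresholds $\rho,\rho_1,\rho_2,\eta^+,\eta^-\in[0,1)$, with $\rho>(n-1)/n$. The thresholds $\eta^\pm$ are called $\rho_3^\pm$ in [4].

The state vector $\mathbf x$ *encodes* $q_k$ if $x_k>\rho$ and all its other entries are below $-\rho$. The input $\mathbf u$ encodes a symbol in the same way, with threshold $\rho_1$.

### A Logic gates

A gate computes $y=f(v_0+\sum_s v_sz_s)$ without delay. All $v_s$ with $s\geq1$ are positive, and each $z_s$ is a signal or its negative. The gate has an input threshold $\alpha$ and output thresholds $\beta^\pm$. It is *on* if $y\ge\beta^+$ and *off* if $y\le-\beta^-$. Its constraints are, for every input index $p$,

$$
\begin{array}{lll}
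\text{AND:}& v_0+\alpha\sum_s v_s\ge g(\beta^+),& v_0+\sum_{s\ne p}v_s\le-g(\beta^-);\\[2pt]
\text{OR:}& v_0-\alpha\sum_s v_s\le-g(\beta^-),& v_0-\sum_{s\ne p}v_s\ge g(\beta^+).
\end{array}\tag{2}
$$

Since $y$ increases with each $z_s\in[-1,1]$, these inequalities give two rules.

- An AND gate is on if all $z_s\ge\alpha$, and off if some $z_s\le0$.
- An OR gate is off if all $z_s\le-\alpha$, and on if some $z_s\ge0$.

The network contains the following gates.

| Gate | Type | Inputs | $\alpha$ | $\beta^\pm$ |
|---|---|---|---|---|
| $V_\sigma$ | AND | $u_\sigma$, and $-u_\tau$ for $\tau\ne\sigma$ | $\rho_1$ | $\rho$ |
| $R_{jp\sigma}$, for $\Phi(p,\sigma)=j\ne p$ | AND | $V_\sigma$, $x_p$, and $-x_s$ for $s\notin\{j,p\}$ | $\rho$ | $\rho_2$ |
| $P_{p\sigma}$ | AND | $V_\sigma$, $x_p$ | $\rho$ | $\rho_2$ |
| $H_j$ | OR | all $R_{jp\sigma}$ | $\rho_2$ | $\eta^\pm$ |
| $L_j$ | OR | all $P_{p\sigma}$ with $p\in D_j(\sigma)$ | $\rho_2$ | $\eta^\pm$ |

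### B State neurons

The state evolves according to

$$x_j(t+1)=f\big(w_jx_j(t)+I_j(t)\big),\qquad I_j=b_j+h_jH_j-c_jL_j. \tag{3}$$

The self-loop weight $w_j>2/(1-\rho^2)$ is fixed before training. Omitting the index $j$, put

$$\theta=\sqrt{1-2/w}>\rho,\qquad I^*=w\theta-g(\theta).$$

This $I^*$ equals the constant in equation (14) of [4]. Define four linear forms in the trainable weights:

$$
\begin{aligned}
A^+&=b+\eta^+h+\eta^-c,& B^+&=b-\eta^-h+c,\\
A^-&=-b+\eta^-h+\eta^+c,& B^-&=-b+h-\eta^-c.
\end{aligned}
$$

The constraints (56) of [4] then read

$$A^\pm>I^*>B^\pm. \tag{4}$$

A weight vector is *feasible* if (2) holds at every gate and (4) holds at every state neuron.

**Definition 1** Neuron $j$ is *high* if $x_j>\theta_j$ and *low* if $x_j<-\theta_j$. The network *latches* $q_k$ if neuron $k$ is high and all other state neurons are low. ■

**Hypothesis 1** *Every state neuron satisfies $I^*\ge g(\theta)$.*

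**Remark 1** With $a=g(\theta)$ we have $w\theta=\sinh a$, so the hypothesis says that $(\sinh a)/a\ge2$. This ratio is increasing. At $\theta=4/5$ it equals $40/(9\ln 9)>2$. Hence $w\ge50/9$ suffices. For $n\ge5$ the hypothesis is automatic, because $\theta>\rho>4/5$.

## V Correctness of the implementation

### A The whole feasible region

For a feasible weight vector, set

$$\gamma=\min_{j,\pm}\frac{A_j^\pm-I_j^*}{w_j}>0,\qquad N=\lfloor1/\gamma\rfloor+1,\qquad T=2N+2.$$

**Theorem 1** *Assume Hypothesis 1 and take any feasible weight vector. Let $i=\Phi(k,\sigma)$ and $r=\Phi(i,\sigma)$. Suppose that at time $0$ neuron $k$ is high and every neuron outside $\{k,i\}$ is low, as is the case when $q_k$ is latched. Suppose that $\mathbf u(t)$ encodes $\sigma$ for $0\le t<T$. Then there is a time $\Delta T$, with $1\le\Delta T\le T$, such that:*

1. *at time $\Delta T-1$, the output $x_i$ is positive and all other state outputs are negative;*
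2. *at time $\Delta T$, neuron $i$ is high and every neuron outside $\{i,r\}$ is low;*
3. *if $r=i$, the network latches $q_i$ from time $\Delta T$ on, for as long as the input encodes $\sigma$. In particular, $\mathbf x(T)$ encodes $q_i$.*

**Proof** Given in the Appendix. ■

The input vector may vary while it encodes $\sigma$, and only its values before $\Delta T$ matter for parts 1 and 2. Part 2 is the hypothesis of the theorem for the next transition. Under a sustained symbol, the network therefore follows the entire orbit of the automaton.

### B Recovering the printed statement

Consider three further linear constraints, each imposed at every state neuron:

$$B^\pm\le w\rho-g(\theta), \tag{5}$$

$$b+h+c\le w\theta-g(\rho), \tag{6}$$

$$A^\pm>w+g(\theta). \tag{7}$$

**Theorem 2** *Assume Hypothesis 1 and take any feasible weight vector satisfying (5). Suppose that $\mathbf x(0)$ encodes $q_k$ and that the input keeps encoding $\sigma$. Let $i=\Phi(k,\sigma)$.*

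1. *If (6) holds, then $\mathbf x(\Delta T)$ encodes $q_i$ for some $\Delta T$ with $1\le\Delta T\le T+1$.*
2. *If (7) holds instead, then $\mathbf x(2)$ encodes $q_i$.*

**Proof** Given in the Appendix. ■

Part 1 is (S) with a trajectory-dependent time. Part 2 is (S) with one time for all trajectories.

**Remark 2** Both systems of constraints can be satisfied. Hypothesis 1 gives $w\rho-g(\theta)\ge w(\rho-\theta/2)>0$. Take $b=0$, $h=c$ and $\eta^\pm=\eta$, so that $A^\pm=2\eta h$ and $B^\pm=(1-\eta)h$. For part 1 choose $I^*<2h<w\theta-g(\rho)$, and for part 2 choose $2h>w+g(\theta)$. Then take $\eta$ close to $1$.

The first choice preserves slow transitions. Indeed $I\le2h$, and the map $x\mapsto f(wx+I^*)$ keeps a low neuron low. The rise time from $-1$ therefore tends to infinity as $2h$ decreases to $I^*$.

## VI Examples showing the need for the corrections

The proofs do not depend on this section. We use one symbol, the constant input $u=1$, and the thresholds $\rho=\rho_1=\rho_2=0.7$ and $\eta^\pm=0.99$. A gate with $d\le3$ inputs computes

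$$f\Big(\lambda\big(\textstyle\sum_s z_s-d+0.99\big)\Big)\ \text{ for AND},\qquad f\Big(\lambda\big(\textstyle\sum_s z_s+d-0.99\big)\Big)\ \text{ for OR}.$$

These gates satisfy (2) for all large $\lambda$. We take $c=h$, so that (4) becomes

$$0.01h+|b|<I^*<1.98h-|b|.$$

Here $I^*\approx15.337$ for $w=20$, and $I^*\approx1.066$ for $w=4$. Both weights exceed $2/(1-\rho^2)$.

We display trajectories in the limit $\lambda\to\infty$, rounded to two decimals. No gate lies on its decision boundary along them, so large finite $\lambda$ reproduces these finitely many steps to any accuracy.

Each trajectory ends in one of two situations, and both persist for finite $\lambda$. Either an absorbing state is latched, and Theorem 1 applies, or all neurons are low. In the latter case all $H_j$ are off and Lemma 1(a′) of the Appendix applies. That part of the lemma does not need Hypothesis 1 when $h,c>0$.

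In each example $q_1$ is encoded initially and its successor $q_2$ is never encoded. Each violates just one of the conditions under which Theorem 1 gives an encoding of the successor.

### A Overlapping transitions

Let $q_1\to q_2\to q_3\to q_3$. Take $w_j=20$, $b_j=0$ and $(h_1,h_2,h_3)=(10.5,20,20)$. The trajectory is

$$(1,-1,-1),\quad(1,1,-1),\quad(-0.46,1,-1),\quad(-1,1,1),\quad(-1,-1,1).$$

The signs of $q_2$ appear at time 2. By the time $x_1$ passes $-\rho$, neuron 3 has already risen.

### B An encoded state that is not latched

Let $q_1\to q_2\to q_2$. Give the two neurons the parameters $(w,b,h)=(20,-15,20)$ and $(20,0,9)$. The trajectory

$$(0.71,-1),\quad(-0.38,-0.76),\quad(-1,-1)$$

loses the state altogether.

### C A weak self-loop

Keep this automaton, and use the parameters $(20,0,20)$ and $(4,-1,1.05)$. While $x_1$ is near $1$, neuron 2 follows the map $x\mapsto f(4x+1.1)$.

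Iterate this map backwards from $0.02$. The first preimage is negative. By inequality (8) of the Appendix, each further preimage decreases by at least $(1.1-I_2^*)/4>0$. The first one below $-\theta_2$ is at least $(-g(\theta_2)-1.1)/4>-1$. Take it as $x_2(0)$, with $x_1(0)=1$, so that $q_1$ is latched.

The trajectory reaches $(1,0.02)$ and then $(-1,0.53)$. From there neuron 1 stays low, and $x_2$ follows the map $x\mapsto f(4x-1)$ through the values

$$0.51,\ \ 0.47,\ \ 0.42,\ \ 0.33,\ \ 0.16,\ \ -0.18,\ \ -0.70,\ \ -0.96.$$

Lemma 1 of [4] uses two driven steps after a change of sign, whereas the wiring of Algorithm 2 guarantees only one. Hypothesis 1 makes that one step sufficient.

## VII Conclusions

Once its statement is corrected, the transition theorem follows from a tangent-line inequality and an inspection of four gates. The proof covers every feasible weight vector and bounds the duration of a transition by the slack in the constraints. The printed statement fails on the full region, but it holds on the smaller polyhedra of Theorem 2, which remain suitable for linearly constrained training.

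## Appendix

### Lemmas for Theorem 1

**Lemma 1** *Consider one step $x'=f(wx+I)$ of a state neuron.*

- **(a)** *If $L$ is off, a high neuron stays high.*
- **(b)** *If $L$ is off and $H$ is on, then $x'>0$ or $x'\ge x+\gamma$. If also $x\ge0$, then $x'$ is high.*
- **(a′)** *If $H$ is off, a low neuron stays low.*
- **(b′)** *If $H$ is off and $L$ is on, then $x'<0$ or $x'\le x-\gamma$. If also $x\le0$, then $x'$ is low.*

**Proof** The substitution $(x,b,h,c,H,L)\mapsto(-x,-b,c,h,L,H)$ preserves (3), (4) and $\gamma$. It is therefore enough to prove (a) and (b).

We first check the signs of the weights. Since $A^++A^-=(\eta^++\eta^-)(h+c)$ is positive, so is $h+c$. Then

$$(1+\eta^+)h=(A^+-B^+)+(1-\eta^-)(h+c)>0.$$

Thus $h>0$, and $c>0$ by symmetry.

(a) If $L$ is off, then $I\ge-B^->-I^*$. For $x>\theta$ this gives $g(x')>w\theta-I^*=g(\theta)$.

(b) The function $g$ is concave on $(-1,0]$, and $g'(-\theta)=w$. Its tangent at $-\theta$ gives

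$$g(y)\le wy+I^*\qquad(-1<y\le0). \tag{8}$$

If $L$ is off and $H$ is on, then $I\ge A^+\ge I^*+w\gamma$, and so

$$g(x')\ge w(x+\gamma)+I^*.$$

If $x'\le0$, comparison with (8) yields $x'\ge x+\gamma$. If $x\ge0$, then $g(x')>I^*\ge g(\theta)$. ■

Fix $k,\sigma,i,r$ as in Theorem 1. Call the state neurons outside $\{k,i\}$ *bystanders*.

**Lemma 2** *Suppose that the input encodes $\sigma$ and every bystander is below $-\rho$.*

- **(i)** *The gates $L_i$ and $H_k$ are off.*
- **(ii)** *For a bystander $j$, the gate $H_j$ is off if $j\ne r$ or $x_k\ge0$.*
- **(iii)** *Let $i\ne k$. Then $H_i$ is on if $x_k>\rho$. The gate $L_k$ is on if $x_i>\rho$, and off if $x_i\le0$.*

**Proof** The gate $V_\sigma$ is on and every other $V_\tau$ is off. Hence $R_{jp\tau}$ and $P_{p\tau}$ are off whenever $\tau\ne\sigma$ or $p$ is a bystander. If $i=k$, only $P_{k\sigma}$ remains. It does not feed $L_k$, which proves the lemma in this case.

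If $i\ne k$, at most four gates remain, and (1) describes their connections.

- $R_{ik\sigma}$ feeds $H_i$, and is on if $x_k>\rho$.
- $R_{ri\sigma}$ exists only if $r\ne i$, in which case $r$ is a bystander. It feeds $H_r$ and has the input $-x_k$, so it is off if $x_k\ge0$.
- $P_{i\sigma}$ feeds $L_k$ but not $L_i$. It is on if $x_i>\rho$, and off if $x_i\le0$.
- $P_{k\sigma}$ feeds neither $L_k$ nor $L_i$.

The rule for OR gates now gives all the claims. ■

### Proof of Theorem 1

Letters refer to Lemma 1 and roman numerals to Lemma 2.

*No change of state.* If $i=k$, then (i), (ii), (a) and (a′) show that $q_k$ stays latched, and we take $\Delta T=1$. Applied to $q_i$, this also shows that part 3 follows from part 2. From now on let $i\ne k$.

*Neuron $i$ rises.* Suppose that $k$ is high and the bystanders are low, as at time $0$. By (ii) and (a′), the bystanders are low at the next step. By (i) and (iii), statement (b) applies to $i$. If $x_i\le0$, then $L_k$ is off, so $k$ stays high and the argument repeats.

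Thus $x_i$ gains at least $\gamma$ per step until it becomes positive. Since $N\gamma>1$, there is a first time $t_1\le N$ with $x_i(t_1)>0$, and $k$ is still high at that time. At time $t_1+1$, neuron $i$ is high by (b), and the bystanders are low.

*Neuron $k$ falls.* Suppose that $i$ is high and the bystanders are low, as at time $t_1+1$. By (i) and (a), neuron $i$ stays high. By (i) and (iii), statement (b′) applies to $k$. If $x_k\ge0$, then (ii) and (a′) keep the bystanders low, and the argument repeats.

Thus there is a time $t_2\le t_1+1+N$ at which $x_k<0$, neuron $i$ is high, and the bystanders are low. One step later, $k$ is low by (b′), and $i$ is still high. Every bystander other than $r$ is still low by (ii) and (a′). Parts 1 and 2 therefore hold with $\Delta T=t_2+1\le T$. ■

### Proof of Theorem 2

At time $0$, Lemma 2 shows that $L_k$ is off and that $H_j$ is off for every bystander $j$. By (5),

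$$w_kx_k(0)+I_k(0)>w_k\rho-B_k^-\ge g(\theta_k).$$

So $k$ is high at time $1$. Symmetrically, every bystander is low at time $1$. If $i=k$, the state is now latched and remains so, which proves both parts. Let $i\ne k$.

1. Apply Theorem 1 from time $1$. Only the output $x_r$, in the case $r\ne i$, remains to be checked. In the preceding proof, neuron $r$ is low just before the last step. By (6), its output after that step is less than $f(-w_r\theta_r+b_r+h_r+c_r)\le-\rho$.

2. At time $0$, the gate $H_i$ is on and $L_i$ is off. By (7), $x_i(1)\ge f(-w_i+A_i^+)>\theta_i$. At time $1$, the gate $L_k$ is therefore on and $H_k$ is off, so $x_k(2)\le f(w_k-A_k^-)<-\theta_k$. Neuron $i$ stays high by (i) and (a). The bystanders stay low by (ii) and (a′), since $x_k(1)>0$. ■
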